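\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\def\mR{\mathbb R}\def\mE{\mathbb E}\def\mP{\mathbb P}
\def\cN{\mathcal N}\def\cS{\mathcal S}\def\cL{\mathcal L}\def\cC{\mathcal C}
\def\1{\mathbf 1}

\begin{document}

\title{The sharp computational threshold of sublinear sparse regression\\ under an unbalanced planted clique hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We consider the recovery of a unit norm $k$-sparse binary signal, with $k=n^\kappa$ and $0<\kappa<1$, from $m=\omega k\log(n/k)$ iid Gaussian measurements at a fixed noise level $\sigma>0$. The $\ell_0$ \emph{maximum-likelihood} (ML) decoder succeeds when $\omega>2/\log(1+\sigma^{-2})$, whereas known efficient decoders need $\omega>2(1+\sigma^2)$. We give an average-case reduction from partite planted clique that reaches the second constant exactly. Assume that partite planted clique is hard below its square-root threshold even when the parts have unequal sizes. Then, for every $\kappa$, $\sigma$, and $\omega<2(1+\sigma^2)$, \emph{no} polynomial-time decoder attains a constant overlap with the signal with probability tending to one. Under the same hypothesis, the sampling rate $2k\log(n/k)$ of $\ell_1$ minimization is optimal, including the constant, among efficient decoders whose error is proportional to the noise. Under the established conjecture with equal parts we obtain a weaker conclusion: for each fixed polynomial time bound, all but an arbitrarily short piece of the gap is hard once $\sigma$ is a large enough constant. The main tool is a triangular construction that accumulates many weak planted correlations into a negative spike of any strength below one.

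\vspace*{0.2in}\noindent{\bf Index Terms: Compressed sensing; Sparse regression; $\ell_0$ norm; Computational gap; Planted clique.}

\section{Introduction}

Exhaustive search recovers a sparse signal from far fewer Gaussian measurements than $\ell_1$ minimization needs. Stojnic \cite{Sto24} calls the region where $\ell_0$ ML decoding works but fast methods fail the \emph{computational gap} (C-gap), and singles out two challenges: to locate it and to bridge it. That paper addresses them for descending $\ell_0$ ($d\ell_0$) algorithms. It predicts their phase transition from the shape of the ML objective and finds that, in highly under-sampled systems, the prediction is somewhat better than the $\ell_1$ transition.

The question behind both challenges concerns all algorithms (see also \cite{Sto13}): how far past $\ell_1$ can an efficient decoder go? A landscape calculation cannot settle this, because a decoder need not descend on any objective. A lower bound for all efficient decoders calls for a reduction from a problem believed to be hard. Reductions from planted clique have explained many other gaps, but two features of regression have stood in their way.
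\begin{itemize}
\item Given the measurements, the system matrix has a \emph{strong negative spike}. Its variance along the signal is $\sigma^2/(1+\sigma^2)$, which is close to zero at low noise. The negative spikes obtained from planted clique in \cite{BB20} have vanishing strength.
\item At a fixed noise level the C-gap is only a \emph{constant factor} wide. Reductions usually lose logarithmic factors, and here that would lose the whole gap.
\end{itemize}
We overcome both obstacles in the highly under-sampled regime $k=n^\kappa$.

\section{Sparse regression and planted clique setup}

Fix $\kappa\in(0,1)$, $\sigma>0$, and $\omega>0$, and set
\begin{equation}\label{eq:dims}
k=\lfloor n^\kappa\rfloor,\qquad L=\log(n/k),\qquad m=\lfloor\omega kL\rfloor .
\end{equation}
A decoder observes $A\in\mR^{m\times n}$ and
\begin{equation}\label{eq:model}
y=A\bar x+\sigma v,
\end{equation}
where $A$ and $v$ have iid standard normal entries. Unless stated otherwise, $\bar x=\1_S/\sqrt k$ is the binary signal of \cite{Sto24}, with $S$ a uniformly random $k$-subset of $\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean and the operator norm. The ML estimate is
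\begin{equation}\label{eq:ml}
\hat x_{\rm ML}=\arg\min_{\|x\|_0\le k}\|y-Ax\|.
\end{equation}
A decoder achieves \emph{weak recovery} if, for some fixed $\delta>0$, it outputs a unit vector $\hat x$ with $\mP(\bar x^T\hat x\ge\delta)\to1$. It may be randomized, and it may know $k$, $\sigma$, and the law of $\bar x$.

In the \emph{partite planted clique} problem, $N$ vertices are divided into known parts $V_1,V_2,\dots$. The null graph is $G(N,1/2)$. In the planted graph, one uniformly random vertex is chosen from each part, and all edges among the chosen vertices are added. Set
\[
\Lambda=\sum_j\frac1{|V_j|},
\]
and call $\max_j|V_j|/\min_j|V_j|$ the \emph{imbalance}. For $K$ equal parts one has $\Lambda=K^2/N$, so $\Lambda\asymp1$ is the usual square-root threshold. A test \emph{succeeds} on a sequence of instances with $N\to\infty$ if both of its error probabilities tend to zero. Tests may be randomized and non-uniform.

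\begin{hypothesis}[equal parts]\label{h:eq}
For every $q$ there is a $\Lambda_0>0$ such that no $O(N^q)$-time test succeeds on a sequence of instances with equal parts and $\Lambda\le\Lambda_0$.
\end{hypothesis}

\begin{hypothesis}[unequal parts]\label{h:uneq}
For every $q$ there is a $\Lambda_0>0$ such that no $O(N^q)$-time test succeeds on a sequence of instances with bounded imbalance and $\Lambda\le\Lambda_0$. Here $\Lambda_0$ does not depend on the bound on the imbalance.
\end{hypothesis}

By a diagonal argument, Hypothesis \ref{h:eq} follows from the non-uniform form of the $k$-partite planted clique conjecture of Brennan and Bresler \cite{BB20}, which asserts hardness whenever $K=o(\sqrt N)$. In the same way, Hypothesis \ref{h:uneq} follows if the problem is hard whenever $\Lambda\to0$ and the imbalance is at most, say, $\log N$.

Hypothesis \ref{h:uneq} is a strengthening introduced here, and we do not know how to derive it from Hypothesis \ref{h:eq}. It has the same low-degree support. To see this, let $\pi_z$ be the probability that vertex $z$ is planted, so that $\sum_z\pi_z^2=\Lambda$. The Fourier coefficient of the likelihood ratio at an edge set is at most the product of the $\pi_z$ over its vertices. The copies of a graph $F$ therefore carry squared Fourier mass at most $\Lambda^{|V(F)|}/|{\rm Aut}(F)|$. This is the bound for equal parts, and the imbalance does not enter it.

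\subsection{Relation to prior work}

\emph{\textbf{(i)} Thresholds.} The rate $2k\log(n/k)$ for $\ell_1$ goes back to Donoho and Tanner \cite{DT09}; see also \cite{CRPW12}. Non-convex message passing improves on $\ell_1$ only slightly \cite{DJM13}. Information-theoretic thresholds of the form $2k\log(n/k)/\log(1+\sigma^{-2})$ appear in \cite{SC17,RXZ19}. Gamarnik and Zadik \cite{GZ22} conjectured that the intermediate region is hard and proved an overlap gap property in a part of it.

\emph{\textbf{(ii)} Restricted algorithms.} Sharp lower bounds are known for first order methods in the proportional regime \cite{CMW20}. The low-degree bound of \cite{BEHSWZ22} for a related detection problem approaches the constant $2$ as $\kappa\to0$.

\emph{\textbf{(iii)} Reductions.} Hardness of sparse regression is known for worst-case or correlated designs \cite{ZWJ14,GVV24,BDT24,KKMR24}. The last two of these works take negative-spike sparse PCA as their assumption. For essentially isotropic designs, \cite{GVV24} treats a regime in which the signal is not identifiable. Following \cite{BR13}, Brennan and Bresler \cite{BB20} reduce variants of planted clique, including an unbalanced bipartite one, to weak negative spikes and to mixed and robust regression. We are not aware of a published reduction from a planted clique problem to (\ref{eq:model}) in the region where ML succeeds.

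\emph{\textbf{(iv)} Borrowed techniques.} Section \ref{sec:mean} runs the Gaussian conditioning argument of \cite{Bol14,BM11} backwards. Section \ref{sec:graph} uses rejection kernels \cite{MW15,BBH18} and the planting of diagonal entries \cite{BBH19}. Multiplying a Gaussianized graph by a design matrix and then completing the noise is the Bernoulli rotation of \cite{BB20}.

\subsection{Our contributions}

All statements refer to the regime (\ref{eq:dims}).
\begin{itemize}
\item We prove unconditionally that weak recovery at any $\omega<2(1+\sigma^2)$ yields a planted clique test for arbitrarily small $\Lambda$ and bounded imbalance. The exponent of its running time does not depend on $\Lambda$ (Theorem \ref{thm:main}).
\item Under Hypothesis \ref{h:uneq}, the polynomial-time threshold is exactly $\omega=2(1+\sigma^2)$ for all $\kappa$ and $\sigma$ (Corollary \ref{cor:sharp} and Proposition \ref{prop:ends}). Its ratio to the rate that suffices for ML is unbounded as $\sigma\to0$.
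\item Under Hypothesis \ref{h:uneq}, no efficient decoder with error proportional to the noise improves on $\ell_1$ by a constant factor (Corollary \ref{cor:l1}).
\item Under Hypothesis \ref{h:eq} alone, every fixed polynomial time bound leaves a C-gap at all large constant noise levels (Corollary \ref{cor:eq}).
\end{itemize}

\subsection{Technical preliminaries}

As is customary for reductions to Gaussian models, we allow exact real arithmetic, standard matrix factorizations, and sampling from explicit densities in fixed dimension. Constants $c,C$ and asymptotic notation may depend on all fixed parameters. The constant $C_0$ is absolute. ``Whp'' means with probability tending to one.

For two sequences of laws, $Q\triangleleft P$ means that events holding whp under $P$ also hold whp under $Q$. This relation is transitive and is preserved when the same random map is applied to both laws. It holds whenever the total variation distance $d_{TV}(P,Q)$ tends to zero.

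Let $\cS_r(w,\gamma)$ be the law of an $r\times n$ matrix with iid $\cN(0,I-\gamma ww^T)$ rows. We use two elementary facts.
\begin{itemize}
\item[(G1)] If $\Sigma,\Sigma'\succeq cI$, then $r$ samples from $\cN(0,\Sigma)$ and from $\cN(0,\Sigma')$ satisfy $d_{TV}\le C\sqrt r\|\Sigma-\Sigma'\|_F$, by Pinsker's inequality. In particular, if $r\le m$, $\gamma\le C/k$, and $\gamma\|w\|^2,\gamma\|w'\|^2\le1-c$, then
\[
d_{TV}\big(\cS_r(w,\gamma),\cS_r(w',\gamma)\big)\le C\sqrt L\,\|w-w'\|.
\]
\item[(G2)] If $\gamma\|w\|^2\le1-c$, then $\cN(a,I)\triangleleft\cN(a,I-\gamma ww^T)$ uniformly in $a$ and $w$. Indeed, only one variance changes, and it changes by a bounded factor.
\end{itemize}

\section{From sparse regression decoders to planted clique tests}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Consider (\ref{eq:dims})--(\ref{eq:model}). Let $\theta\in\big(\frac1{1+\sigma^2},1\big)$, $\epsilon\in(0,\kappa/2]$, $\Lambda_0\in(0,1]$, and an integer $B\ge1$ satisfy
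\begin{equation}\label{eq:cond}
\omega\theta<2(1-\epsilon),\qquad B\Lambda_0\,\epsilon(1-\kappa)\ge C_0\frac{\theta^2}{(1-\theta)^3}.
\end{equation}
If an $O(n^q)$-time decoder achieves weak recovery, then an $O(N^{(q+C_0)/\kappa})$-time test succeeds on a sequence of partite planted clique instances with $\Lambda\le\Lambda_0$ and imbalance $2^{B-1}$.
\end{theorem}

The proof occupies Section \ref{sec:impl}. We first draw two consequences.

\begin{corollary}\label{cor:sharp}
Assume Hypothesis \ref{h:uneq}. For every $\kappa\in(0,1)$, $\sigma>0$, and $\omega<2(1+\sigma^2)$, no polynomial-time decoder achieves weak recovery.
\end{corollary}
\begin{proof}
Given the decoder's exponent $q$, take $\Lambda_0\le1$ from the hypothesis for the exponent $(q+C_0)/\kappa$. The first inequality in (\ref{eq:cond}) holds for $\theta$ close to $1/(1+\sigma^2)$ and small $\epsilon$. The second then holds for large $B$.
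\end{proof}

\begin{corollary}\label{cor:eq}
Assume Hypothesis \ref{h:eq}. For every $\kappa\in(0,1)$, $q$, and $\epsilon_0\in(0,1)$ there is a $\sigma_0$ such that, for all $\sigma\ge\sigma_0$ and $\omega\le2\sigma^2+2-\epsilon_0$, no $O(n^q)$-time decoder achieves weak recovery.
\end{corollary}
\begin{proof}
Take $\Lambda_0$ as before, $B=1$, $1/\theta=1+\sigma^2-\epsilon_0/4$, and $\epsilon=\epsilon_0\theta/8$. Then $2(1-\epsilon)/\theta=2\sigma^2+2-3\epsilon_0/4>\omega$. In the second inequality of (\ref{eq:cond}), the left side is of order $\theta$ and the right side is of order $\theta^2$. It therefore holds for large $\sigma$, as does $\epsilon\le\kappa/2$.
\end{proof}

Since $2/\log(1+\sigma^{-2})<2\sigma^2+1$, ML succeeds throughout the part $\omega\ge2\sigma^2+1$ of this range (Proposition \ref{prop:ends}).

\section{Concrete implementation}\label{sec:impl}

The reduction has four stages. First we show that a regression instance can be rebuilt from a negatively spiked matrix whose spike is centered and lives on slightly more than $k$ known coordinates. Next we turn the graph into a nearly Gaussian matrix. We then use that matrix to manufacture the spike. Finally we read a piece of the clique off the decoder's output. Throughout,
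\begin{equation}\label{eq:rho}
\rho=e^{-\epsilon L},\qquad p=\Big\lceil\frac6{\epsilon(1-\kappa)}\Big\rceil,\qquad\text{so that}\qquad \rho\ge ck^{-1/2},\quad \rho^{p/2}\le n^{-3}.
\end{equation}
Several steps are defined only on events that hold whp and that the test can check. If such an event fails, the current run is abandoned.

\subsection{Handling the mean of the signal}\label{sec:mean}

It is convenient to work with independent coordinates. Let $x_1,\dots,x_{n-k}$ be iid Bernoulli variables with mean $\beta=(k-k^{2/3})/(n-k)$, and let $x_i=0$ for $i>n-k$. Whp $k'=\|x\|^2$ lies in $[k-2k^{2/3},k]$. On this event define the \emph{auxiliary model}
\begin{equation}\label{eq:aux}
y=Ax/\sqrt k+\sqrt{1/\theta-k'/k}\;v .
\end{equation}
If $k'$ is known, (\ref{eq:aux}) is converted to (\ref{eq:model}) as follows. Add to $y$ the sum of the last $k-k'$ columns of $A$, divided by $\sqrt k$. Add independent Gaussian noise of variance $\sigma^2-1/\theta+k'/k$, which is positive for large $n$. Then permute the columns uniformly. We call this \emph{padding}. It changes the signal by a vector of norm $o(1)$.

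\begin{lemma}\label{lem:center}
There is a random label $\cL$, jointly distributed with $x$ and samplable in polynomial time, that specifies a set $T$, a vector $\eta$, and a number $\gamma$. There is also a polynomial-time map $\Phi$. They have the following properties.
\begin{itemize}
\item[(a)] Given $\cL$, the $x_i$ are independent Bernoulli$(\eta_i)$ variables, and $\eta_i\in\{0,1\}$ for $i\notin T$.
\item[(b)] Whp $|T|=(1+o(1))k/\rho$, $\max_{i\in T}|\eta_i/\rho-1|=o(1)$, $\|\eta\|^2=o(k)$, and $\gamma k=\theta+o(1)$.
\item[(c)] Let $m'=m-1-p$. If $Z\sim\cS_{m'}(x-\eta,\gamma)$ given $(x,\cL)$, then the law $Q$ of $(x,\Phi(\cL,Z))$ and the law $P$ of $(x,A,y)$ in (\ref{eq:aux}) satisfy $Q\triangleleft P$.
\end{itemize}
\end{lemma}

\begin{proof}
For a nonzero vector $g$, let $O(g)$ be an orthogonal matrix with first column $g/\|g\|$.

\smallskip\noindent\underline{\emph{(i) The first observation.}} In (\ref{eq:aux}), $y\sim\cN(0,I/\theta)$ whatever $x$ is. Set $\gamma_0=\theta/k$ and $s_0=\theta\|y\|/\sqrt k$. Gaussian conditioning shows that, given $(x,y)$,
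\begin{equation}\label{eq:first}
A=O(y)\begin{bmatrix}h_0^T\\ Z_0\end{bmatrix},\qquad h_0\sim\cN(s_0x,I-\gamma_0xx^T),\qquad Z_0\sim\cS_{m-1}(x,\gamma_0),
\end{equation}
with $h_0$ and $Z_0$ independent. From now on we draw $h_0\sim\cN(s_0x,I)$ instead. By (G2), the resulting law $Q_0$ of $(x,A,y)$ satisfies $Q_0\triangleleft P$.

Call an index $i\le n-k$ eligible if $h_{0,i}\le s_0+L^{1/4}$. Put into $T$ every eligible $i$ with $x_i=1$. Independently, put into $T$ each eligible $i$ with $x_i=0$ with probability
\[
\frac{\beta(1-\rho)}{(1-\beta)\rho}\exp\big(s_0h_{0,i}-s_0^2/2\big).
\]
Whp $s_0^2=(\omega\theta+o(1))L$. This probability is then at most $\exp\{(-1+\epsilon+\omega\theta/2+o(1))L\}$, which is below $1$ by (\ref{eq:cond}). \emph{This is where the sharp constant enters.}

Let $\cL_0=(y,h_0,T,(x_i)_{i\notin T})$ and $\eta_0=\mE[x\mid\cL_0]$. By Bayes' rule, given $\cL_0$ the coordinates in $T$ are iid Bernoulli$(\rho)$. The expected number of ones outside $T$ is at most $ke^{-\sqrt L/2}$. Hence, whp,
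\begin{equation}\label{eq:eta0}
|T|=(1+o(1))k/\rho,\qquad \|\eta_0\|^2\le ke^{-\sqrt L/3}.
\end{equation}

\smallskip\noindent\underline{\emph{(ii) Further observations.}} The spike $x$ of $Z_0$ still has a nonzero conditional mean, and we remove it in $p$ steps. Set $\eta_{-1}=0$. For $j=0,\dots,p-1$ define
\begin{align*}
d_j&=\eta_j-\eta_{j-1}, & \gamma_{j+1}&=\frac{\gamma_j}{1-\gamma_j\|d_j\|^2}, & g_j&\sim\cN\big(0,(1-\gamma_j\|d_j\|^2)I_{m-1-j}\big),\\
s_{j+1}&=\gamma_{j+1}\|d_j\|\|g_j\|, & h_{j+1}&=s_{j+1}(x-\eta_j)+\xi_{j+1}, & \xi_{j+1}&\sim\cN(0,I_n),
\end{align*}
using fresh randomness for $g_j$ and $\xi_{j+1}$. Let $\cL_{j+1}=(\cL_j,g_j,h_{j+1})$ and $\eta_{j+1}=\mE[x\mid\cL_{j+1}]$. The posterior remains a product law. For $i\in T$, its log-odds change by $s_{j+1}(h_{j+1,i}+s_{j+1}\eta_{j,i})-s_{j+1}^2/2$.

Starting from (\ref{eq:eta0}), induction on $j$ gives the following whp. First, $s_{j+1}^2\le CL\|d_j\|^2/k$, so $s_{j+1}\log n=o(1)$. Second, all entries of $h_{j+1}$ are at most $\log n$ in absolute value. It follows that $|d_{j+1,i}|\le C\rho s_{j+1}\log n=o(\rho)$ on $T$, and $d_{j+1}$ vanishes off $T$. Thus
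\begin{equation}\label{eq:decay}
\|d_{j+1}\|^2\le C\rho(\log n)^3\|d_j\|^2,\qquad\text{and therefore}\qquad \|\eta_p-\eta_{p-1}\|\le1/n .
\end{equation}
Take $(\cL,\eta,\gamma)=(\cL_p,\eta_p,\gamma_p)$. Then (a) and (b) hold. To sample $\cL$, simulate $(x,\cL)$ and discard $x$.

\smallskip\noindent\underline{\emph{(iii) Rebuilding the matrix.}} Let $\hat d_j=d_j/\|d_j\|$ and $\Pi_j=I-\hat d_j\hat d_j^T$. The map $\Phi$ sets $Z_p=Z$, computes
\begin{equation}\label{eq:rebuild}
Z_j=g_j\hat d_j^T+O(g_j)\begin{bmatrix}-h_{j+1}^T\\ Z_{j+1}\end{bmatrix}\Pi_j,\qquad j=p-1,\dots,0,
\end{equation}
and returns $(A,y)$ with $A$ assembled as in (\ref{eq:first}). Let $Q_j$ be the law of $(x,A,y)$ obtained by drawing $Z_j\sim\cS_{m-1-j}(x-\eta_{j-1},\gamma_j)$ given $(x,\cL_j)$ and rebuilding from there. We show that $Q_{j+1}\triangleleft Q_j$.

Write $u=x-\eta_j$ and $u'=\Pi_ju$. Given $\cL_j$, the scalar $u^T\hat d_j$ is centered with variance at most $2\rho$. So whp $\|u-u'\|\le1/L$. Also $\gamma_j\|u'+d_j\|^2\to\theta<1$. Now condition on such a pair $(x,\cL_j)$.

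If $z\sim\cN(0,I-\gamma_j(u'+d_j)(u'+d_j)^T)$, then $z^T\hat d_j$ has variance $1-\gamma_j\|d_j\|^2$, and
\[
\Pi_jz\ \big|\ z^T\hat d_j\ \sim\ \cN\big(-\gamma_{j+1}\|d_j\|(z^T\hat d_j)u',\ \Pi_j-\gamma_{j+1}u'u'^T\big).
\]
Suppose that $Z_{j+1}\sim\cS_{m-2-j}(u,\gamma_{j+1})$. If $\xi_{j+1}$ had covariance $I-\gamma_{j+1}u'u'^T$, then (\ref{eq:rebuild}) would have exactly the law $\cS_{m-1-j}(u'+d_j,\gamma_j)$. By (G1), this law is within $o(1)$ of $\cS_{m-1-j}(x-\eta_{j-1},\gamma_j)$. Fact (G2) accounts for the true covariance of $\xi_{j+1}$, and $Q_{j+1}\triangleleft Q_j$ follows.

Finally, $d_{TV}(Q,Q_p)\to0$ by (G1) and (\ref{eq:decay}). Since $p$ is fixed, this proves (c).
\end{proof}

\subsection{Handling the graph}\label{sec:graph}

Set $K=\lceil\sqrt k\,\rho^{-1/3}\rceil$ and $D=\lceil B/\Lambda_0\rceil$. The input instance has $B$ \emph{groups} of parts. Group $b$ consists of $K_b=2^bK$ parts, each of size $DK_b$. Thus $\Lambda=B/D\le\Lambda_0$, the imbalance is $2^{B-1}$, and $k\le N=O(n^2)$.

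\smallskip\noindent\underline{\emph{(i) Diagonal entries.}} Enlarge each part of group $b$ to $t_b=4DK_b$ positions, and give each position an independent fair bit, its loop. Place the original vertices of the part at uniformly random distinct positions among those whose loop is $1$. Whp there are enough such positions in every part. All edges that touch the other positions are fresh fair bits. Under the null, the enlarged graph without its loops is again uniformly random.

In the planted case, compare the result with the ideal law. There the clique $\cC$ has one uniform position in each part, all its edges and loops equal $1$, and all other bits are fair. In a part with $t$ positions and $Y\ge t/4$ loops equal to $1$, the likelihood ratio of the actual law to the ideal one is $t/(2Y)$. Under the ideal law $Y\sim1+{\rm Bin}(t-1,1/2)$, so this ratio has second moment $1+O(1/t)$. The product over all parts is bounded, since $\sum_bK_b/t_b\le1$. The actual law is therefore $\triangleleft$ the ideal law, and we work with the latter.

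\smallskip\noindent\underline{\emph{(ii) Gaussian entries.}} Mapping planted bits to nearly exact Gaussians would cost a factor $\sqrt{\log n}$ in the mean, which we cannot afford. We match finitely many moments instead. Let $\phi$ be the standard normal density.

\begin{lemma}\label{lem:nu}
There is an absolute constant $c_0>0$ such that, for every $p\ge1$ and $\mu=c_0/\sqrt p$, some probability density $\nu\le\sqrt2\phi$ has the same first $p$ moments as $\cN(\mu,1)$.
\end{lemma}
\begin{proof}
Norms and expectations are taken under $\phi$. Let $f(r)=e^{\mu r-\mu^2/2}$ and $f_1(r)=(f(r)-1)\1\{|r|>0.1/\mu\}$. For small $\mu$ we have $|f-f_1-1|\le0.12$, and H\"older's inequality gives $\|f_1\|_2\le e^{-1/(800\mu^2)}$.

By hypercontractivity, $\|\psi\|_2\le3^p\|\psi\|_1$ for polynomials $\psi$ of degree at most $p$. So the maximum $a$ of $\mE f_1\psi$ over such polynomials with $\|\psi\|_1=1$ is at most $0.1$ when $c_0$ is small. At a maximizer $\psi_*$, the Lagrange condition reads $\mE f_1\psi=a\,\mE[{\rm sign}(\psi_*)\psi]$ for all $\psi$ of degree at most $p$. Take $\nu=(f-f_1+a\,{\rm sign}(\psi_*))\phi$. Its moments of orders $0,\dots,p$ are those of $f\phi$, and $0.78\le\nu/\phi\le1.22$.
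\end{proof}

For each pair of positions $z\ne z'$, draw $(X_{zz'},X_{z'z})$ from $\nu\otimes\nu$ if the edge is present and from $2\phi\otimes\phi-\nu\otimes\nu$ otherwise. Draw $X_{zz}$ from $\nu$ if the loop is $1$ and from $2\phi-\nu$ otherwise. Given $\cC$, the matrix $X$ has independent entries, with law $\nu$ on $\cC\times\cC$ and law $\cN(0,1)$ elsewhere. We write $X_{ab}$ for its block between groups $a$ and $b$, and $\cC_b$ for the part of $\cC$ in group $b$.

\subsection{Handling the negative spike}\label{sec:spike}

Draw a label $\cL$ independently of the graph, and assume that Lemma \ref{lem:center}(b) holds. We must now produce $Z\sim\cS_{m'}(x-\eta,\gamma)$ for a signal $x$ that encodes the unknown clique.

\smallskip\noindent\underline{\emph{(i) The signal.}} Divide $T$ as evenly as possible among the $B$ groups. Divide the share $T_b$ of group $b$ as evenly as possible among its $K_b$ parts. Let $M$ be a random matrix with $n$ rows and one column per position. If coordinate $i$ is assigned to the part containing $z$, then $M_{iz}+\eta_i$ is an independent Bernoulli$(\eta_i)$ variable. All other entries are zero. Let $M_b$ consist of the columns in group $b$, and define
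\[
u_b=M_b\1_{\cC_b},\qquad u=\sum_bu_b,\qquad x=\eta+u,\qquad U=[u_1,\dots,u_B].
\]
Each part contains exactly one clique vertex. Hence $(x,\cL)$ has exactly the joint law of Lemma \ref{lem:center}. The test knows $M$, but it does not know $x$.

Let $e_b=k/(BK_b)\asymp\sqrt k\rho^{1/3}$. Within one part, the rows of $M$ are independent with covariances $\eta_i(1-\eta_i)I$, which add up to $(1+o(1))e_bI$. Whp all rows have squared norm $O(\rho t_b)$, because $\rho t_b\asymp\sqrt k\rho^{2/3}\ge ck^{1/6}$. Since $\rho t_b=O(\rho^{1/3}e_b)$, the matrix Chernoff bound \cite{Tro12} and a union bound over the parts give, whp,
\begin{equation}\label{eq:M}
\|M_b\|^2\le(1+o(1))e_b\qquad\text{for all }b.
\end{equation}

The vectors $u_b$ have disjoint supports. Their energies $E_b=\|u_b\|^2$ have known means $\sum_{i\in T_b}\eta_i(1-\eta_i)=(1+o(1))k/B$ and variances $O(k)$. The test tries every vector $(\hat E_b)$ on a grid of spacing $\sqrt k/L$ within distance $\sqrt kL$ of these means. There are $O(L^{2B})$ such guesses. Whp one of them is \emph{correct}, meaning that $|\hat E_b-E_b|\le\sqrt k/L$ for all $b$.

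\smallskip\noindent\underline{\emph{(ii) Triangular weights.}} Set $\zeta=(1-\theta)/2$, $\theta'=\gamma k/(1-\zeta)$, and $w_b=(\hat E_b/k)^{1/2}$. Then $\theta'\to2\theta/(1+\theta)<1$ and $w_b^2\to1/B$. Let $R$ be the upper triangular Cholesky factor in $R^TR=I_B-\theta'ww^T$. With $\Delta_b=1-\theta'\sum_{a\le b}w_a^2$, its entries are
\[
R_{bb}=\sqrt{\Delta_b/\Delta_{b-1}},\qquad R_{ab}=-\frac{\theta'w_aw_b}{\sqrt{\Delta_{a-1}\Delta_a}}\quad(a<b).
\]
Define the upper triangular matrix $W$ by $W_{ab}=(R-I)_{ab}/(\hat E_a\hat E_b)^{1/2}$. Since $|(R-I)_{ab}|\le\theta'w_aw_b/\Delta_B$,
\begin{equation}\label{eq:W}
|W_{ab}|\le(1+o(1))\frac{2\theta}{(1-\theta)k}.
\end{equation}

\smallskip\noindent\underline{\emph{(iii) The construction.}} Draw a standard Gaussian matrix $G\in\mR^{m'\times n}$ and output
\begin{equation}\label{eq:Z}
Z=\sqrt{1-\zeta}\,\Big(G+\frac1\mu\sum_{a\le b}W_{ab}\,GM_aX_{ab}M_b^T\Big)+\Xi .
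\end{equation}
Here $\Xi$ is a fresh centered Gaussian element of $\mR^{m'}\otimes\mR^n$ with covariance $\zeta I-(1-\zeta)\Gamma$, where
\[
\Gamma=\frac1{\mu^2}\sum_{a\le b}W_{ab}^2\,(GM_aM_a^TG^T)\otimes(M_bM_b^T).
\]
Note that $\Gamma$ is the covariance that a pure noise matrix $X$ contributes inside the parentheses of (\ref{eq:Z}).

\begin{lemma}\label{lem:spike}
Whp $\Gamma\preceq(\zeta/2)I$, so (\ref{eq:Z}) is well defined. Moreover, whp over $(\cL,M,\cC)$, the conditional law of $Z$ for a correct guess is within total variation distance $o(1)$ of $\cS_{m'}(u,\gamma)$.
\end{lemma}

\begin{proof}
\emph{The noise fits.} The matrix $M_a$ has $K_at_a\asymp k\rho^{-2/3}\gg m$ columns. By (\ref{eq:M}), whp
\[
\|GM_a\|^2\le(1+o(1))e_aK_at_a=(1+o(1))kt_a/B.
\]
The matrices $M_bM_b^T$ have disjoint supports. The geometric part sizes give $\sum_{a\le b}t_a\le2t_b=8DK_b$. With (\ref{eq:W}) and $D\le2B/\Lambda_0$ we obtain
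\begin{equation}\label{eq:key}
\|\Gamma\|\le(1+o(1))\frac{4\theta^2}{(1-\theta)^2k^2\mu^2}\max_b\Big(\frac k{BK_b}\sum_{a\le b}\frac{kt_a}B\Big)\le(1+o(1))\frac{64\,\theta^2}{(1-\theta)^2\mu^2B\Lambda_0}.
\end{equation}
Since $\mu^2\ge c_0^2\epsilon(1-\kappa)/7$, condition (\ref{eq:cond}) with a large $C_0$ makes this less than $\zeta/2$.

\emph{The planted entries may be taken Gaussian.} Condition also on $G$. Then $Z$ is the sum of three terms: a linear image $F(X_{\cC\times\cC})$ of the planted entries, the noise $\Xi$, and a term independent of both. Let $M_\cC$ consist of the $|\cC|\asymp K$ planted columns of $M$. We have $\|M_\cC\|^2\le Ck/K$. Since $K\le m$, whp $\|GM_\cC\|^2\le Cmk/K$. By (\ref{eq:W}), the norm of $F$ between Frobenius spaces satisfies
\[
\|F\|^2\le Cm/K^2\le CL\rho^{2/3}=o(\rho^{1/2}).
\]
The covariance of $\Xi$ is at least $(\zeta/2)I$. We can therefore write $\Xi=F(\rho^{-1/4}\Xi_1)+\Xi_2$, with $\Xi_1$ standard Gaussian and $\Xi_2$ an independent Gaussian. So $Z$ depends on the planted entries only through $X_{\cC\times\cC}+\rho^{-1/4}\Xi_1$.

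Expand the likelihood ratio of $\nu$ to $\cN(\mu,1)$ in Hermite polynomials. It is square integrable, and its coefficients of orders $1,\dots,p$ vanish by Lemma \ref{lem:nu}. Adding noise of variance $\rho^{-1/2}$ to both laws multiplies the square of the $j$th coefficient by $(1+\rho^{-1/2})^{-j}$. The $\chi^2$ divergence per entry is then at most $C\rho^{p/2}\le Cn^{-3}$. There are $O(n^2)$ entries, so replacing $\nu$ by $\cN(\mu,1)$ costs $o(1)$ in total variation.

\emph{The Gaussian case.} After this replacement, $X=\mu\1_\cC\1_\cC^T+X_0$ with $X_0$ standard Gaussian. Given $G$, the contributions of $X_0$ and $\Xi$ add up to white noise of variance $\zeta$. Thus
\[
Z=\sqrt{1-\zeta}\,G(I+UWU^T)+\sqrt\zeta\,G',
\]
with $G'$ standard Gaussian and independent of $G$. Apart from the exceptional events for $G$, the rows of $Z$ are iid centered Gaussians with covariance
\[
\Sigma=I+(1-\zeta)\,U\big(W+W^T+W^TEW\big)U^T,\qquad E={\rm diag}(E_b).
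\]
Let $\hat E={\rm diag}(\hat E_b)$. The definition of $W$ gives
\[
W+W^T+W^T\hat EW=\hat E^{-1/2}(R^TR-I)\hat E^{-1/2}=-\frac{\theta'}k\1\1^T.
\]
Since $U\1=u$, we find $\Sigma=I-\gamma uu^T+(1-\zeta)UW^T(E-\hat E)WU^T$. For a correct guess, the last term has Frobenius norm $O(1/(\sqrt kL))$. By (G1), dropping it costs $O(L^{-1/2})$ in total variation.
\end{proof}

\noindent\textbf{Remark:} The factor $1/B$ in (\ref{eq:key}) is what allows a strong spike. With $B$ identical groups, the sum over $a\le b$ would have up to $B$ equal terms and the factor would disappear. Triangular weights ensure that a group receives noise only from itself and from smaller groups, so the sum is geometric. Each group lowers a conditional variance by only $O(1/B)$, but together the groups lower the variance along $u$ to $1-\theta+o(1)$.

\subsection{Handling the decoder's output}

\begin{proof}[Proof of Theorem \ref{thm:main}]
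The test builds $X$, $\cL$, and $M$, and checks that $\|M\|^2\le k/K$. This holds whp by (\ref{eq:M}). For every guess $(\hat E_b)$ and every integer $k'\in[k-2k^{2/3},k]$, it forms $Z$, applies $\Phi$, pads the result, and runs the decoder. Let $\hat x$ be the unit vector returned, with the padding permutation undone. The number $|\cC|=\sum_bK_b$ is known. Set
\[
\chi=M^T\hat x,\qquad H=\Big\{z:\ \chi_z\ge\frac{\delta\sqrt k}{4|\cC|}\Big\}.
\]
Since $\|\chi\|^2\le k/K$, we always have $|H|\le CK$. The test answers ``planted'' if, in some run, the $\pm1$ adjacency matrix of the enlarged graph on $H$, with zero diagonal, has norm at least $K^{3/4}$. Otherwise it answers ``null''.

\emph{Null case.} For a fixed set of at most $CK$ positions, a net argument and Hoeffding's inequality bound the probability of such a norm by $e^{O(K)-cK^{3/2}}$. There are $e^{O(K\log K)}$ such sets. Whp the test answers ``null'', whatever the decoder does.

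\emph{Planted case.} Consider the run with a correct guess of the energies and with $k'=\|x\|^2$. By Lemmas \ref{lem:center} and \ref{lem:spike}, the joint law of the padded signal and the decoder's input is $\triangleleft$ the law (\ref{eq:model}). Hence whp $\hat x^Tx\ge(\delta-o(1))\sqrt k$. Since $\|\eta\|=o(\sqrt k)$,
\[
\sum_{z\in\cC}\chi_z=\hat x^Tu\ge\delta\sqrt k/2 .
\]
The vertices of $\cC\setminus H$ contribute at most $\delta\sqrt k/4$ to this sum. The Cauchy--Schwarz inequality then gives $|\cC\cap H|\ge\delta^2K/16$. The adjacency matrix on $H$ has norm at least $|\cC\cap H|-1$, so whp the test answers ``planted''.

\emph{Running time.} There are $O(kL^{2B})=O(n)$ runs. Each makes one call to the decoder and a bounded number of operations on matrices of dimension $O(n^2)$. The total time is $O(n^{q+C_0})$, where only the implied constant depends on the fixed parameters. Since $N\ge k$, this is $O(N^{(q+C_0)/\kappa})$.
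\end{proof}

\section{Algorithmic implications}

To place the lower bounds, we record the two ends of the gap. Statements of this kind are known \cite{SC17,RXZ19,BEHSWZ22}. We include a short proof that covers the decoder (\ref{eq:ml}) and all $\kappa$.

\begin{proposition}\label{prop:ends}
Consider (\ref{eq:dims})--(\ref{eq:model}) with a binary signal.
\begin{itemize}
\item[(a)] If $\omega>2(1+\sigma^2)$, thresholding $A^Ty$ gives an estimate with $\|\hat x-\bar x\|\to0$ in probability.
\item[(b)] If $\omega>2/\log(1+\sigma^{-2})$, then $\|\hat x_{\rm ML}-\bar x\|\to0$ in probability.
\end{itemize}
\end{proposition}
\begin{proof}
(a) As in (\ref{eq:first}), given $S$ and $y$ the vector $A^Ty/\|y\|$ is Gaussian with mean $s\1_S$ and variances at most $1$. Whp $s^2=(1+o(1))\omega L/(1+\sigma^2)$, so $s-\sqrt{2L}\to\infty$. Thresholding at $\sqrt{2L}$ then makes $o(k)$ errors in expectation.

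(b) Let $V$ be a $k$-set that misses the subset $J\subseteq S$, and put $t=|J|/k$. The least squares residual on $V$ is the distance from $y_J=A_J\bar x_J+\sigma v$ to the span of the columns $A_V$, which are independent of $y_J$. Since $k=o(m)$, whp $\|y_J\|^2=(\sigma^2+t+o(1))m$ for all $2^k$ sets $J$ simultaneously.

The squared residual divided by $\|y_J\|^2$ has the ${\rm Beta}(\frac{m-k}2,\frac k2)$ law. It is below $r$ with probability at most $e^{o(m)}r^{(m-k)/2}$. There are at most $e^{tkL+O(k)}$ sets $V$ with a given $t$. Hence whp every squared residual is at least
\[
\big((\sigma^2+t)e^{-2t/\omega}-o(1)\big)m\ \ge\ \big(\sigma^2e^{ct}-o(1)\big)m,
\]
where we used $\log(1+t\sigma^{-2})\ge t\log(1+\sigma^{-2})$. The squared ML residual is at most $(\sigma^2+o(1))m$, so the ML support has $t=o(1)$.

There are $e^{o(m)}$ sets $V$ with such a $t$. Whp, for all of them, $A_{S\cup V}$ has least singular value at least $\sqrt m/2$, and the projection of $v$ on its range has norm $o(\sqrt m)$. The claim now follows from $\|A(\hat x_{\rm ML}-\bar x)\|^2\le2\sigma v^TA(\hat x_{\rm ML}-\bar x)$.
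\end{proof}

We can now return to the setting emphasized in \cite{Sto24}, where the signal is deterministic and unknown, and success means an error comparable to the noise. Call $\omega$ \emph{stably achievable} if there is a constant $\delta_*$ such that, for every $\sigma>0$, some polynomial-time decoder satisfies $\mP(\|\hat x-\bar x\|\le\delta_*\sigma)\to1$ uniformly over all unit norm $k$-sparse $\bar x$.

\begin{corollary}\label{cor:l1}
Fix $\kappa\in(0,1)$. Every $\omega>2$ is stably achievable by $\ell_1$ minimization. Under Hypothesis \ref{h:uneq}, no $\omega\le2$ is stably achievable.
\end{corollary}
\begin{proof}
The first statement is known. The $\ell_1$ descent cone at $\bar x$ has squared Gaussian width at most $2kL+5k/4$. For $\omega>2$, whp $\|Az\|\ge c\sqrt m\|z\|$ on this cone \cite{CRPW12}. Minimizing $\|x\|_1$ subject to $\|y-Ax\|\le2\sigma\sqrt m$ then has error at most $4\sigma/c$.

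For the second statement take $\sigma=1/(2\delta_*)$. The normalized output would achieve weak recovery of binary signals at $\omega\le2<2(1+\sigma^2)$, contrary to Corollary \ref{cor:sharp}.
\end{proof}

Corollaries \ref{cor:sharp} and \ref{cor:l1} apply to every $d\ell_0$ algorithm that runs in polynomial time, with any swap rule, restarts, or annealing schedule. They leave room for lower-order improvements over $\ell_1$, such as those in \cite{DJM13} and the one predicted in \cite{Sto24}.

\section{Conclusion}

We reduced partite planted clique to Gaussian sparse regression with $k=n^\kappa$ without losing a constant factor in the number of measurements. Under the hypothesis with unequal parts, this answers both challenges of \cite{Sto24} in that regime: the C-gap ends at $m=2(1+\sigma^2)k\log(n/k)$, and it cannot be bridged in polynomial time. Under the conjecture with equal parts, we obtain nearly the whole gap at large noise, against each fixed polynomial time bound.

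The argument uses $\sigma>0$, and it uses a polynomially small $k/n$ in (\ref{eq:rho}). It therefore does not cover noiseless measurements or the proportional regime. It also remains open whether Hypothesis \ref{h:uneq} follows from the ordinary planted clique conjecture.

\end{document}
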